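# Sharp tolerances and iteration complexity for the minimum disequilibrium method

Claude

*Autonomous unpublished manuscript*

## Abstract

Harwood, Trespalacios, Papageorgiou and Furman proposed a constraint generation method that minimizes disequilibrium in games with nonconvex players. They proved that it reaches accuracy $\varepsilon$ in finitely many iterations if $\varepsilon>\tau+2\eta$, where $\tau$ is the tolerance of the lower bounding problem and $\eta$ is the total tolerance of the player problems. We show that the exact condition is $\gamma\equiv\varepsilon-\tau-\eta>0$. For smooth objectives and arbitrary compact feasible sets, we then determine the worst-case number of iterations throughout this range. If each player has $d$ continuous variables and the players are linked through $n$ parameters, this number has order

$$
\gamma^{-d/2}\sqrt{1+\eta/\gamma}\quad\text{if } d\le n,
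\qquad
\gamma^{-n/2}\sqrt{1+\eta/\gamma}\,\sqrt{1+\min\{\tau,\eta\}/\gamma}\quad\text{if } d>n .
$$

When $\gamma$ is a fixed fraction of $\varepsilon$, this halves the exponent of the known packing bounds, and no randomized method based on best responses has a better order in $\varepsilon$.

## 1 Introduction

A game whose players solve nonconvex problems may have no pure Nash equilibrium. Harwood, Trespalacios, Papageorgiou and Furman [1] therefore minimize *disequilibrium*, the total amount that the players could gain by deviating. Their algorithm specializes the method of Blankenship and Falk [2] for semi-infinite programs (SIP). It alternates between a lower bounding problem and the player problems, and it allows all of them to be solved inexactly. Their main theorem [1, Theorem 1] gives finite termination when the target accuracy exceeds the lower bounding tolerance plus twice the sum of the player tolerances. It does not say whether this condition is needed or how many iterations may occur.

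Other exact methods for nonconvex games include cutting planes for integer games [3], branch-and-bound for box-constrained games [4], and branch-and-cut for mixed-integer games [5, 6]. For standard Nash games, the last of these is shown to terminate when the players have finitely many best-response sets. Harwood and Papageorgiou [7] apply the method of [1], with one aggregated player, to normalized equilibria.

Quantitative results come from the SIP literature. For Lipschitz data and exact subproblem solutions, the packing argument of Mutapcic and Boyd [8] bounds the number of Blankenship–Falk iterations by $O(\varepsilon^{-n})$, where $n$ is the upper-level dimension. Turan, Jäschke and Kannan [9] obtain $O(\varepsilon^{-\min\{n,d\}})$, where $d$ is the lower-level dimension, for a variant that optimizes its discretization. They also analyze generalized discretizations. Faster rates are known for suitably chosen grids under regularity conditions [10], locally for a modified method [11], and for convex problems with inexact oracles [12]. We know of no matching upper and lower bounds for the unmodified method with nonconvex data and inexact subproblems.

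Our contributions are the following.

- Under the hypotheses of [1], we remove the factor two from the tolerance condition and replace its upper limits by a lower limit. For constant tolerances the new condition is also necessary (Theorem 1).
- For smooth objectives, we determine the worst-case number of iterations up to a constant factor, for every pair of dimensions and all admissible constant tolerances (Theorem 2). This is the main result.
- When the solver tolerances use at most half of the target accuracy, we show that the method has the optimal order among all best-response methods (Proposition 1).

Table 1 compares the guarantees, with $r=\min\{n,d\}$.

**Table 1.** Guarantees for constraint generation with nonconvex data.

| Result | Objectives | Tolerances | Iterations |
|---|---|---|---|
| [1] | continuous | $\varepsilon>\tau+2\eta$ | finite |
| [8], for SIP | Lipschitz | exact | $O(\varepsilon^{-n})$ |
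| [9], a variant for SIP | Lipschitz | exact | $O(\varepsilon^{-r})$ |
| **Theorem 1** | continuous | $\varepsilon>\tau+\eta$ (sharp) | finite |
| **Theorem 2** | smooth | $\varepsilon>\tau+2\eta$ | $\Theta(\gamma^{-r/2})$ |
| **Theorem 2** | smooth | $\varepsilon>\tau+\eta$ | exact order, see (4) and (5) |

The exponent $r/2$ is familiar from the approximation of convex bodies by polytopes [13, 14]. Our proof borrows from that work, and from Minty [15], the device of displacing each point by its gradient before packing. With inexact solvers the displaced points need not be separated. We replace them by overlapping tubes and bound a weighted count of the overlaps, which produces the square-root factors.

Section 2 defines the game. Section 3 recalls the algorithm and gives the termination condition, and Section 4 gives the iteration bounds. Section 5 contains the examples that prove sharpness. The upper bounds are proved in the appendices.

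## 2 Definition of equilibrium and minimum disequilibrium

We use the model of [1]. Player $i\in I=\{1,\dots,m\}$ has a feasible set $Y_i$ in a Euclidean space and an objective $g_i:\mathbb R^n\times Y_i\to\mathbb R$. Given a parameter $x\in\mathbb R^n$, the player's optimal value is

$$
g_i^*(x)=\inf\{g_i(x,z_i):z_i\in Y_i\}.
$$

A set $G$ of side constraints links $x$ with the decisions $y=(y_1,\dots,y_m)$. Put

$$
F=\{(x,y)\in G: y_i\in Y_i\ \ \forall i\in I\},
$$

and let $X$ be the projection of $F$ onto the $x$ variables. In a market model, $x$ is a vector of prices. An ordinary Nash game is obtained by letting $G$ impose $x=y$.

**Definition 1.** A point $(x,y)\in F$ is an *equilibrium* if $g_i(x,y_i)=g_i^*(x)$ for all $i\in I$.

The hypotheses of [1, Theorem 1] are in force throughout.

**Assumption 1.** The set $F$ is nonempty and compact. Each $Y_i$ is compact and each $g_i$ is continuous.

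The minimum disequilibrium problem is

$$
\delta=\min_{(x,y)\in F}V(x,y),\qquad V(x,y)=\sum_{i\in I}\big(g_i(x,y_i)-g_i^*(x)\big).
$$

Thus $\delta\ge0$, with equality exactly when an equilibrium exists. A point of $F$ is *$\varepsilon$-optimal* if $V(x,y)\le\delta+\varepsilon$.

We write $H(x,z)=\sum_i g_i(x,z_i)$ and $s_+=\max\{s,0\}$. The Euclidean norm is $|\cdot|$, and $e_1$ is the first unit vector.

## 3 Solution method and its termination

The method of [1] is restated below. Our $\tau^k$ is called $\epsilon^k$ there.

**Algorithm 1.** The inputs are $\varepsilon>0$, nonempty sets $Y_i^{L,1}\subset Y_i$, and tolerances $\tau^k,\eta_i^k\ge0$. Set $\delta^{L,0}=0$ and $\delta^{U,0}=+\infty$. For $k=1,2,\dots$:

1. **Lower bounding problem.** Consider
$$
\inf_{x,y,w}\Big\{\sum_i\big(g_i(x,y_i)-w_i\big):\ (x,y)\in F,\ \ w_i\le g_i(x,z_i)\ \ \forall z_i\in Y_i^{L,k},\ \forall i\Big\}. \tag{1}
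$$
Find a feasible point $(x^k,y^k,w^k)$ and a lower bound $\lambda^k$ on the optimal value, such that the objective value of the point is at most $\lambda^k+\tau^k$.

2. **Player problems.** For each $i$, find $z_i^k\in Y_i$ and $g_i^{L,k}\le g_i^*(x^k)$ with $g_i(x^k,z_i^k)\le g_i^{L,k}+\eta_i^k$.

3. **Bounds.** Set
$$
u^k=\sum_i\big(g_i(x^k,y_i^k)-g_i^{L,k}\big),\quad
\delta^{U,k}=\min\{\delta^{U,k-1},u^k\},\quad
\delta^{L,k}=\max\{\delta^{L,k-1},\lambda^k\}.
$$

4. **Test.** If $\delta^{U,k}-\delta^{L,k}\le\varepsilon$, return an iterate $(x^j,y^j)$ with $u^j=\delta^{U,k}$. Otherwise set $Y_i^{L,k+1}=Y_i^{L,k}\cup\{z_i^k\}$ for each $i$.

The original algorithm also stops if $\tau^k\le\varepsilon$ and $w_i^k\le g_i^{L,k}$ for all $i$. These conditions imply $u^k-\lambda^k\le\varepsilon$, so omitting that test does not change the number of iterations. Taking closures of the initial sets does not change (1), and we assume that they are closed.

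A *run* is any sequence of solver outputs permitted by Steps 1 and 2. Our upper bounds hold for every run.

For $(x,y)\in F$, the choice $w_i=g_i^*(x)$ is feasible in (1). Hence $\delta^{L,k}\le\delta$. Since $u^k\ge V(x^k,y^k)$, any returned point is $\varepsilon$-optimal.

The analysis is based on the *gains*

$$
\rho_i^k=w_i^k-g_i(x^k,z_i^k),\qquad \rho^k=\sum_i\rho_i^k .
$$

Steps 1 and 2 give

$$
\delta^{U,k}-\delta^{L,k}\le u^k-\lambda^k\le\tau^k+\sum_i\big(w_i^k-g_i^{L,k}\big)\le\tau^k+\sum_i\eta_i^k+\rho^k. \tag{2}
$$

Feasibility of $w^k$ and near-optimality of $z_i^k$ give

$$
g_i(x^k,z_i^l)-g_i(x^k,z_i^k)\ \ge\
\begin{cases}\rho_i^k&\text{for } l<k,\\ -\eta_i^k&\text{for all } l.\end{cases} \tag{3}
$$

**Theorem 1.** *Under Assumption 1, Algorithm 1 returns an $\varepsilon$-optimal point after finitely many iterations whenever*

$$
\varepsilon>\liminf_{k\to\infty}\Big(\tau^k+\sum_{i\in I}\eta_i^k\Big).
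$$

*Conversely, for any constant tolerances $\tau,\eta_i$ and any $0<\varepsilon\le\tau+\sum_i\eta_i$, some game satisfying Assumption 1 has a run that never terminates.*

The condition in [1] is $\varepsilon>\limsup_k\tau^k+2\sum_i\limsup_k\eta_i^k$. The first part of Theorem 1 follows from (2), (3) and a packing argument in the manner of [8]; see Appendix A. The converse is proved in Section 5.1.

## 4 Iteration complexity

Smoothness can be used either in the players' own continuous variables or in the parameter. Only a one-sided estimate is needed. Fix constants $L,R\ge1$ and dimensions $n,d\ge1$.

**Assumption 2.** Each $Y_i$ is contained in $J_i\times\{v\in\mathbb R^d:|v|\le R\}$, where $J_i$ has at most $S$ elements. For every $x\in X$ and $(j,v)\in Y_i$ there is $p\in\mathbb R^d$ with $|p|\le L$ such that

$$
g_i(x,(j,v'))\le g_i(x,(j,v))+\langle p,v'-v\rangle+L|v'-v|^2\qquad\text{whenever }(j,v')\in Y_i .
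$$

**Assumption 3.** We have $|x|\le R$ on $X$. For every $i$, $x\in X$ and $z_i\in Y_i$ there is $p\in\mathbb R^n$ with $|p|\le L$ such that

$$
g_i(x',z_i)\le g_i(x,z_i)+\langle p,x'-x\rangle+L|x'-x|^2\qquad\text{for all }x'\in X .
$$

The set $J_i$ holds the values of the integer variables. A player with fewer than $d$ continuous variables can be padded with zeros. Both assumptions hold, for suitable constants, when the $g_i$ are restrictions of twice continuously differentiable functions on the whole space. Assumption 3 also holds for continuous objectives that are affine in $x$, as for price-taking players. Neither assumption requires convexity, a constraint qualification, or unique best responses. The algorithm does not use the constants.

**Theorem 2.** *Let Assumption 1 hold and let $0<\varepsilon\le1$. Suppose that $\tau^k\le\tau$ and $\eta_i^k\le\eta_i$ for all $k$. Put $\eta=\sum_i\eta_i$, and suppose that $\gamma=\varepsilon-\tau-\eta>0$. Define*

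$$
B_1=\Big(\frac m\gamma\Big)^{d/2}\sqrt{1+\frac\eta\gamma}, \tag{4}
$$

$$
B_2=\Big(\frac m\gamma\Big)^{n/2}\sqrt{1+\frac\eta\gamma}\ \sqrt{1+\frac{\min\{\tau,\eta\}}\gamma}. \tag{5}
$$

*(a) Under Assumption 2, every run of Algorithm 1 has at most $CB_1$ iterations. The constant $C$ depends only on $d,L,R,S$ and, if $d\le2$, on $m$.*

*(b) Under Assumption 3, every run has at most $CB_2$ iterations. The constant $C$ depends only on $n,L,R$.*

*(c) Let $n,d,m\ge1$ and $\varepsilon,\tau,\eta$ as above be given, and put $r=\min\{n,d\}$. There is a game satisfying Assumptions 1–3, and a run with $\tau^k=\tau$ and $\eta_i^k=\eta/m$, that has at least $c_rB_1$ iterations if $d\le n$ and at least $c_rB_2$ iterations if $d>n$. For this game $S=2$, and $L$, $R$ and $c_r>0$ depend only on $r$.*

Parts (a) and (b) are proved in Appendix C, using the lemma in Appendix B. Part (c) is proved in Sections 5.2 and 5.3.

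The exponent in (a) involves the dimension of one player. In an ordinary Nash game, where $n\ge md$, the number of iterations is therefore polynomial in the number of players when $d,L,R,S$ are fixed. The bound in (b) does not depend on how many continuous or integer variables the players have.

The theorem also gives a meaning to the condition of [1]. The inequality $\varepsilon>\tau+2\eta$ says that $\eta<\gamma$, and in that range each square root in (4) and (5) is at most $\sqrt2$. Closer to the true threshold, inexactness changes the exponent. Table 2 lists the orders as $\gamma\downarrow0$ with $\tau$ and $\eta$ fixed.

**Table 2.** Worst-case number of iterations near the threshold.

| Solver tolerances | $d\le n$ | $d>n$ |
|---|---|---|
| $\eta=0$, $\tau\ge0$ | $\gamma^{-d/2}$ | $\gamma^{-n/2}$ |
| $\eta>0$, $\tau=0$ | $\gamma^{-(d+1)/2}$ | $\gamma^{-(n+1)/2}$ |
| $\eta>0$, $\tau>0$ | $\gamma^{-(d+1)/2}$ | $\gamma^{-(n+2)/2}$ |

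## 5 Examples

Several examples use the following one-player game $\Gamma(r,c)$, where $r\ge1$ and $c>0$:

$$
Y=\{0,1\}\times[-1,1]^r,\qquad G=[0,1]^r\times\{(0,0)\},
$$

$$
g(x,(0,v))=c,\qquad g(x,(1,v))=|x-v|^2 .
$$

Here $g^*=0$ on $X=[0,1]^r$, and $\delta=c$. The initial set is $\{(0,0)\}$. Assumptions 1–3 hold with $n=d=r$, $S=2$, and constants $L,R$ depending only on $r$.

By *$m$ copies* of a one-player game we mean $m$ identical players who share the parameter $x$, each subject to the same side constraint.

### 5.1 Example: The tolerance threshold

Fix constant tolerances $\tau,\eta_i$, put $\eta=\sum_i\eta_i$, and take $m$ copies of $\Gamma(1,c)$ with $c=1+\tau$. Let every solver return an exact minimizer, together with a lower bound equal to the optimal value minus its tolerance. Then $u^k=mc+\eta$ for all $k$.

At each iteration, some $x\in[0,1]$ differs from all the stored points $v$. All the upper bounds on the $w_i$ in (1) are positive at this $x$, so the optimal value of (1) is less than $mc$. Hence $\delta^{L,k}<mc-\tau$, and the gap exceeds $\tau+\eta$ at every iteration. This proves the converse in Theorem 1.

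A different stopping rule would not help when $\varepsilon<\tau+\eta$. Let $x\in\{0,1\}$ and $Y_i=\{0,1,2\}$, let $G$ fix every $y_i=0$, and set

$$
g_i(x,0)=(1-x)\tau/m,\qquad g_i(x,1)=0,\qquad g_i(x,2)=-(1-x)\eta_i .
$$

Start from $Y_i^{L,1}=\{1\}$. The outputs $x^k=0$, $w^k=0$, $\lambda^k=0$, $z_i^k=1$ and $g_i^{L,k}=-\eta_i$ are permitted at every iteration. Every iterate then has disequilibrium $\tau+\eta$, although $x=1$ gives an equilibrium.

### 5.2 Example: Inexact player problems

We prove Theorem 2(c) for $d\le n$, first with $m=1$. Take $\Gamma(r,c)$ with $c=\tau+\eta+2\gamma$. Unused coordinates can be fixed at zero to obtain the prescribed $n$ and $d$.

Consider the grid in $[0,1]^r$ that contains the origin and has spacing

$$
h=\sqrt{\eta+2\gamma}-\sqrt\eta
$$

in the first coordinate and $\sqrt{2\gamma}$ in the others. List its points $x^1,\dots,x^N$ in nondecreasing order of the first coordinate. Set

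$$
z^k=(1,\ x^k-\sqrt\eta\,e_1).
$$

Then $g(x^k,z^k)=\eta$, so $z^k$ and $g^{L,k}=0$ are permitted in Step 2.

For $k<l$ we have $g(x^l,z^k)\ge\eta+2\gamma$. Indeed, if the first coordinates of $x^k$ and $x^l$ differ, the first coordinate contributes at least $(h+\sqrt\eta)^2=\eta+2\gamma$. If they agree, it contributes $\eta$, and another coordinate contributes at least $2\gamma$.

Thus $x^l$ and $w^l=\eta+2\gamma$ are feasible in (1) at iteration $l$, with objective value $\tau$. The initial constraint $w\le c$ makes $\lambda^l=0$ a valid lower bound. Since $u^l=c>\varepsilon$, none of these $N$ iterations passes the test. Finally,

$$
N\ge h^{-1}(2\gamma)^{-(r-1)/2}\ge\sqrt{\eta+2\gamma}\,(2\gamma)^{-(r+1)/2}\ge 2^{-(r+1)/2}\gamma^{-r/2}\sqrt{1+\eta/\gamma}. \tag{6}
$$

For general $m$, build this example with $\tau/m$, $\eta/m$ and $\gamma/m$, take $m$ copies, and give every copy the same outputs. The objective values and bounds are multiplied by $m$. This gives a run with the required tolerances, and it replaces $\gamma^{-r/2}$ in (6) by $(m/\gamma)^{r/2}$.

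The bound (6) also holds for an ordinary two-player game. Let player 1 choose $(j,a_1,v)\in\{0,1\}^2\times[-1,1]^r$, and let player 2 choose $(a_2,x)\in\{0,1\}\times[0,1]^r$. If $j=0$, their costs are $c$ and $0$. If $j=1$, their costs are

$$
|x-v|^2+2|a_1-a_2|\qquad\text{and}\qquad 2-2|a_1-a_2|.
$$

Initially store a strategy with $j=0$ for player 1, and a strategy with each value of $a_2$ for player 2. Then $w_1\le c$ and $w_2\le0$. The total cost is always at least $c$, because $c\le2$. So zero is again a lower bound for (1). The run above can now be repeated with $a_1=a_2=0$, $w_2=0$, $\eta_1=\eta$ and $\eta_2=0$.

### 5.3 Example: Inexactness at both levels

We prove Theorem 2(c) for $d>n$. Taking copies as before, it suffices to treat $m=1$. Put $\kappa=\min\{\tau,\eta\}$. If $\kappa\le\gamma$, the last factor in (5) is at most $\sqrt2$, and (6) with $r=n$ suffices. Suppose therefore that $\kappa>\gamma$.

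The player has $n+1\le d$ continuous variables:

$$
Y=\{0,1\}\times[-1,2]^n\times[-\eta/2,\eta/2],\qquad
G=[0,2]^n\times\{(0,0,s):0\le s\le\kappa/2\},
$$

$$
g(x,(0,v,s))=\tau+2\gamma+s,\qquad g(x,(1,v,s))=|x-v|^2+s .
$$

Assumptions 1–3 hold with constants depending only on $n$, and $g^*=-\eta/2$ on $X$. Take the initial set $\{(0,0,0)\}$. It imposes $w\le\tau+2\gamma$, so zero is always a lower bound for (1).

Consider the grid of triples $(\xi,q,\zeta)\in[0,1]\times[0,1]\times[0,1]^{n-1}$ that contains the origin and has respective spacings

$$
4\gamma/\sqrt\eta,\qquad 4\sqrt{\gamma/\kappa},\qquad \sqrt{2\gamma}.
$$

List its $N$ points in nondecreasing order of $\xi$. For the $k$th point define

$$
x^k=\Big(\xi_k+\frac{\kappa q_k}{2\sqrt\eta},\ \zeta_k\Big),\qquad
s_k=\frac\kappa8(4q_k-q_k^2),\qquad
\alpha_k=\frac{\sqrt\eta}4(2-q_k),
$$

$$
y^k=(0,0,s_k),\qquad z^k=(1,\ x^k-\alpha_ke_1,\ s_k-\alpha_k^2).
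$$

We have $0\le s_k\le3\kappa/8$ and $\sqrt\eta/4\le\alpha_k\le\sqrt\eta/2$. Since $\kappa\le\eta\le1$, it follows that $(x^k,y^k)\in F$ and $z^k\in Y$. Also $g(x^k,z^k)=s_k$. Hence $z^k$ and $g^{L,k}=s_k-\eta\le-\eta/2$ are permitted in Step 2.

Expanding the square gives

$$
g(x^l,z^k)-s_l=2\alpha_k(\xi_l-\xi_k)+\frac\kappa8(q_l-q_k)^2+|x^l-x^k|^2 .
$$

For $k<l$ all three terms are nonnegative. The two triples differ, so by the choice of spacings one term is at least $2\gamma$.

As $s_l\le\tau$, the point $(x^l,y^l,w^l)$ with $w^l=s_l+2\gamma$ is feasible in (1), with objective value $\tau$. Take $\lambda^l=0$. Then $u^l=\tau+\eta+2\gamma>\varepsilon$, so the run continues through all the grid points. Their number satisfies

$$
N\ge\frac{\sqrt\eta}{4\gamma}\cdot\frac14\sqrt{\frac\kappa\gamma}\cdot(2\gamma)^{-(n-1)/2}
=\frac{2^{-(n-1)/2}}{16}\,\gamma^{-n/2}\sqrt{\frac\eta\gamma}\sqrt{\frac\kappa\gamma}.
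$$

Since $\eta\ge\kappa>\gamma$, this completes the proof of Theorem 2(c).

### 5.4 Example: A lower bound for other methods

If $\tau+\eta\le\varepsilon/2$ and Assumptions 1–3 hold, Theorem 2 gives $O(\varepsilon^{-r/2})$ iterations. We show that this order is optimal among methods with the same access to the game. The construction is the standard hidden-bump argument of Nemirovski and Yudin [16].

A *best-response method* knows $G$, the sets $Y_i$, and the values of the objectives on $F$. It has unlimited computing power and learns the rest of the game through two kinds of query:

- It submits $x\in X$ and receives, for every player, an exact best response $z_i$ and the whole function $g_i(\cdot,z_i)$.
- It submits one player $i$ and one point $z_i\in Y_i$ and receives $g_i(\cdot,z_i)$.

After initialization, Algorithm 1 needs one query per iteration.

**Proposition 1.** *Let $r,m\ge1$ and $0<\varepsilon\le1$. There is a finite family of games with $n=d=r$, each having an equilibrium and satisfying Assumptions 1–3 with constants depending only on $r$, with the following property. If a randomized best-response method makes at most $T$ queries and returns an $\varepsilon$-optimal point with probability at least $2/3$ on each game, then*

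$$
T\ge\frac23\Big(\frac m{8\varepsilon}\Big)^{r/2}-1 .
$$

*Proof.* Let $\sigma^2=2\varepsilon/m$ and $c=3\sigma^2/4$. For each $a\in2\sigma\mathbb Z^r\cap[0,1]^r$, take $m$ copies of $\Gamma(r,c)$ and add

$$
\sigma^{-2}\big(\sigma^2-|v-a|^2\big)_+^2
$$

to the cost of $(1,v)$. The gradient of this term has norm at most $4\sigma\le6$ and Lipschitz constant at most $8$, so the assumptions hold. There are $P\ge(2\sigma)^{-r}$ centers $a$, and the open balls of radius $\sigma$ about them are disjoint.

For all $t\ge0$ we have $t+\sigma^{-2}(\sigma^2-t)_+^2\ge c$. Hence $x=a$ gives an equilibrium. If $x\in X$ lies outside the ball about $a$, the unique best response is $(1,x)$, and the disequilibrium is $mc>\varepsilon$. Any query whose point $x$ or $v$ lies outside that ball is answered as in the unmodified game.

Run a deterministic method for at most $T$ queries on the unmodified game. Its queries and output meet at most $T+1$ of the balls. For every other center it receives the same answers and fails. For a uniformly random center, its success probability is therefore at most $(T+1)/P$. Conditioning on the random choices extends this bound to randomized methods. ∎

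## 6 Conclusions

With constant tolerances, the minimum disequilibrium method is guaranteed to terminate exactly when the target accuracy exceeds their sum. For smooth objectives, its worst-case number of iterations is given by (4) and (5). Spending at most half of the accuracy on the solvers costs only a constant factor in the worst case, while approaching the threshold can raise the exponent by one half or by one.

These results count iterations and do not measure the work of solving the nonconvex subproblems. The lower bounds in Theorem 2(c) use unfavorable solver outputs within the stated tolerances, so a particular solver may do better.

## Appendix A. Proof of Theorem 1

It remains to prove termination. By hypothesis, there are $\gamma>0$ and an infinite set $K$ of indices with $\tau^k+\sum_i\eta_i^k\le\varepsilon-\gamma$ for $k\in K$.

Suppose that a run never terminates. By (2), $\rho^k>\gamma$ for every $k\in K$. Summing (3) over the players gives

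$$
H(x^k,z^l)-H(x^k,z^k)>\gamma\qquad\text{for } l<k,\ \ k,l\in K .
$$

The function $H$ is uniformly continuous on the compact set $X\times\prod_iY_i$. The pairwise distances between the points $z^k$, $k\in K$, are therefore bounded below by a positive number. This contradicts the compactness of $\prod_iY_i$. ∎

## Appendix B. A counting lemma

In this appendix $r\ge1$ is any dimension, and $C_r$ is a constant depending only on $r$.

**Lemma 1.** *Let $t>0$ and $\eta\ge0$. For $k=1,\dots,N$, let $v_k,p_k\in\mathbb R^r$ and $h_k\in\mathbb R$. Define*

$$
Q_{kl}(p)=h_k-h_l+\langle p,v_l-v_k\rangle+|v_l-v_k|^2 ,
$$

*and suppose that*

$$
Q_{kl}(p_k)\ge t\ \text{ for } k<l,\qquad Q_{kl}(p_k)\ge-\eta\ \text{ for all } k,l .
$$

*Let $\Omega\subset\mathbb R^r$ be measurable.*

*(i) If $\Omega$ contains the ball of radius $\sqrt t/4$ about each point $v_k-p_k/4$, then*

$$
N\le C_r\operatorname{vol}(\Omega)\,t^{-r/2}\,(1+\eta/t).
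$$

*(ii) Suppose that there are vectors $a_k$ with $Q_{kl}(a_k)\ge0$ for all $k,l$. If $\Omega$ contains the $\sqrt t/4$-neighborhood of each segment $[v_k-p_k/4,\ v_k-a_k/4]$, then*

$$
N\le C_r\operatorname{vol}(\Omega)\,t^{-r/2}\sqrt{1+\eta/t}.
$$

*Proof.* For $\xi\in\mathbb R^r$ put

$$
\psi_k(\xi)=2|v_k-\xi|^2-h_k,\qquad \phi_k(\xi)=\psi_k(\xi)-\min_l\psi_l(\xi)\ge0 .
$$

If $\xi=v_k-p/4+e$ for some vectors $p$ and $e$, then

$$
\psi_l(\xi)-\psi_k(\xi)=Q_{kl}(p)+|v_l-v_k|^2-4\langle e,v_l-v_k\rangle\ \ge\ Q_{kl}(p)-4|e|^2 . \tag{7}
$$

In case (i), let $T_k$ be the ball in the statement. In case (ii), let $T_k$ be the tube

$$
T_k=\Big\{v_k-\tfrac14\big(\theta p_k+(1-\theta)a_k\big)+e:\ \tfrac12\le\theta\le1,\ |e|\le\tfrac14\sqrt t\Big\}.
$$

In both cases $T_k\subset\Omega$. Since $Q_{kl}$ is affine, in case (ii) we have

$$
Q_{kl}\big(\theta p_k+(1-\theta)a_k\big)\ge\theta\,Q_{kl}(p_k).
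$$

Thus, in both cases, (7) shows that every $\xi\in T_k$ satisfies

$$
\phi_l(\xi)\ge\phi_k(\xi)+t/4\ \text{ for } l>k,\qquad \phi_k(\xi)\le\eta+t/4 .
$$

Fix a point $\xi$ in the union of the $T_k$, and let $k_0<\dots<k_J$ be the indices with $\xi\in T_k$. The last two inequalities give

$$
\phi_{k_j}(\xi)\ge jt/4\quad(0\le j\le J),\qquad J\le1+4\eta/t . \tag{8}
$$

So each point lies in at most $2+4\eta/t$ of the sets $T_k$. Comparing volumes proves (i).

For (ii), put $\ell_k=|p_k-a_k|+\sqrt t$. Every $\xi\in T_k$ is within distance $\ell_k/4$ of $v_k-a_k/4$. Applying (7) with $p=a_k$ gives $\phi_k(\xi)\le\ell_k^2/4$. Together with (8), this yields $\ell_{k_j}\ge\sqrt{jt}$. Also $\ell_{k_0}\ge\sqrt t$. Therefore

$$
\sum_{k:\ \xi\in T_k}\frac1{\ell_k}\le\frac1{\sqrt t}\Big(1+\sum_{j=1}^Jj^{-1/2}\Big)\le\frac{1+2\sqrt J}{\sqrt t}\le\frac5{\sqrt t}\sqrt{1+\eta/t}. \tag{9}
$$

Let $\omega_r$ be the volume of the unit ball in $\mathbb R^r$, with $\omega_0=1$. The axis of $T_k$ has length $|p_k-a_k|/8$, so

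$$
\operatorname{vol}(T_k)=\omega_r\Big(\frac{\sqrt t}4\Big)^r+\omega_{r-1}\Big(\frac{\sqrt t}4\Big)^{r-1}\frac{|p_k-a_k|}8\ \ge\ c\,t^{(r-1)/2}\,\ell_k ,
$$

where $c>0$ depends only on $r$. Integrating (9) over $\Omega$ gives

$$
c\,N\,t^{(r-1)/2}\le\sum_k\frac{\operatorname{vol}(T_k)}{\ell_k}\le\frac{5\operatorname{vol}(\Omega)}{\sqrt t}\sqrt{1+\eta/t},
$$

which proves (ii). ∎

## Appendix C. Proof of Theorem 2(a) and (b)

Suppose that iterations $1,\dots,N$ all fail the test in Step 4. Since $B_1,B_2\ge1$, it suffices to bound $N$. All iteration indices below are at most $N$. By (2),

$$
\rho^k>\gamma\qquad\text{for all }k. \tag{10}
$$

### C.1 Proof of part (a)

Divide all objectives, bounds and tolerances by $L$. This affects only the constant in (4), so we may assume $L=1$.

Fix a player $i$, a value $j\in J_i$, and $t\in(0,1]$. Consider the iterations $k$ for which $\rho_i^k>t$ and $z_i^k$ has the form $(j,v_k)$. Let $p_k$ be given by Assumption 2 at $(x^k,z_i^k)$, and set $h_k=0$ and $a_k=0$. Then $Q_{kl}(a_k)\ge0$ and

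$$
Q_{kl}(p_k)\ge g_i(x^k,z_i^l)-g_i(x^k,z_i^k).
$$

By (3), the right side is always at least $-\eta_i$, and it exceeds $t$ when iteration $l$ precedes iteration $k$.

List these iterations in reverse order and apply Lemma 1(ii), with $\Omega$ the ball of radius $R+1$ about the origin. Summing over $j\in J_i$ gives

$$
N_i(t)\equiv\#\{k:\rho_i^k>t\}\le A\,t^{-d/2}\sqrt{1+\eta_i/t}, \tag{11}
$$

where $A$ depends only on $d,R,S$.

We next combine the players. By (10), $\sum_i\min\{(\rho_i^k)_+,\gamma\}\ge\gamma$ for every $k$. Summing over $k$ gives

$$
N\gamma\le\sum_i\int_0^\gamma N_i(t)\,dt .
$$

Since $N_i(t)\le N$, the intervals $(0,\gamma/(2m))$ contribute at most $N\gamma/2$ in total. On the remaining intervals, use (11) and then the concavity of the square root:

$$
\frac{N\gamma}2\le A\sum_i\sqrt{1+\frac{2m\eta_i}\gamma}\int_{\gamma/(2m)}^\gamma t^{-d/2}\,dt
\le Am\sqrt{1+\frac{2\eta}\gamma}\int_{\gamma/(2m)}^\gamma t^{-d/2}\,dt .
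$$

The substitution $t=\gamma s/(2m)$ yields

$$
N\le A\Big(\frac{2m}\gamma\Big)^{d/2}\sqrt{1+\frac{2\eta}\gamma}\ \int_1^{2m}s^{-d/2}\,ds .
$$

The last integral is at most $2$ for $d\ge3$, equals $\log(2m)$ for $d=2$, and is at most $2\sqrt{2m}$ for $d=1$. This proves (a). ∎

### C.2 Proof of part (b)

Divide all objectives, bounds and tolerances by $mL$. Then $H$ satisfies the estimate in Assumption 3 with constant $1$, and still $\varepsilon\le1$. In these units it suffices to prove

$$
N\le C\gamma^{-n/2}\sqrt{1+\eta/\gamma}\,\sqrt{1+\min\{\tau,\eta\}/\gamma}. \tag{12}
$$

Here $C$ depends only on $n$ and $R$, and it may change from line to line.

Put

$$
f_k=H(x^k,y^k),\qquad b_k=H(x^k,z^k),\qquad M^k(x)=\sum_i\min_{z_i\in Y_i^{L,k}}g_i(x,z_i).
$$

The functions $M^k$ are nonincreasing in $k$. Let $p_k$, with $|p_k|\le1$, be the vector in the estimate for $H(\cdot,z^k)$ at $x^k$. For all $k,l$ we have

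$$
b_l-\eta\le H(x^l,z^k)\le b_k+\langle p_k,x^l-x^k\rangle+|x^l-x^k|^2, \tag{13}
$$

$$
M^l(x^l)\ge b_l+\rho^l\ge f_l-\lambda^l-\tau, \tag{14}
$$

$$
\lambda^k\le f_l-M^k(x^l). \tag{15}
$$

The left side of (13) is (3), summed over the players. Inequality (14) follows from Step 1 of the algorithm, because $b_l+\rho^l=\sum_iw_i^l$. Inequality (15) holds because $(x^l,y^l)\in F$ can be used in (1) at every iteration. Moreover,

$$
H(x^l,z^k)\ge M^l(x^l)\qquad\text{for }k<l. \tag{16}
$$

**A first count.** Fix $t\in(0,1]$ and consider the iterations with $\rho^k\ge t$. Set $v_k=x^k$ and $h_k=b_k$. By (13),

$$
Q_{kl}(p_k)\ge H(x^l,z^k)-b_l\ge-\eta .
$$

For $k<l$, the middle expression is at least $\rho^l\ge t$, by (14) and (16). Lemma 1(i), with $\Omega$ the ball of radius $R+1$, gives

$$
\#\{k:\rho^k\ge t\}\le C\,t^{-n/2}(1+\eta/t). \tag{17}
$$

Taking $t=\gamma$ and using (10) proves (12) when $\tau\ge\eta$. From now on, assume $\tau<\eta$.

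**Grouping the iterations.** Let $U=\delta^{U,N}$ and define

$$
\beta_k=f_k-b_k-U+\eta,\qquad \gamma_k=U-\lambda^k-\tau-\eta .
$$

Since $U\le u^k\le f_k-b_k+\eta$, we have $\beta_k\ge0$. Since iteration $N$ fails the test, $\lambda^k\le\delta^{L,N}<U-\varepsilon$, and so $\gamma_k>\gamma$. By (14),

$$
\rho^k\ge\beta_k+\gamma_k .
$$

By (17) with $t=\eta+\gamma$, at most $C\gamma^{-n/2}$ iterations have $\rho^k\ge\eta+\gamma$. Discard them. Each remaining iteration satisfies

$$
0\le\beta_k<\eta,\qquad\gamma<\gamma_k<\eta+\gamma\le1 .
$$

Divide the remaining iterations into groups $K_t$ according to the condition $t<\gamma_k\le2t$, where $t=2^j\gamma\le1$ and $j=0,1,\dots$.

**Lifting one group.** Fix a nonempty group $K_t$, and let $k_0$ be its first iteration. Put $M=M^{k_0}$ and $\sigma=\sqrt{\tau+t}$. For $k\in K_t$ define

$$
s_k=f_k-M(x^k)-\lambda^{k_0}.
$$

By (15), $s_k\ge0$. Since $M\ge M^k$, inequality (14) gives

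$$
s_k\le\lambda^k+\tau-\lambda^{k_0}=\tau+\gamma_{k_0}-\gamma_k\le\sigma^2 .
$$

Thus the points $(x^k,f_k)$ lie in a layer of thickness $\sigma^2$ above the graph of $M+\lambda^{k_0}$.

For each $k\in K_t$, choose $z\in\prod_iY_i^{L,k_0}$ with $H(x^k,z)=M(x^k)$. Since $M\le H(\cdot,z)$, Assumption 3 supplies a vector $a_k$ with $|a_k|\le1$ and

$$
M(x^l)\le M(x^k)+\langle a_k,x^l-x^k\rangle+|x^l-x^k|^2\qquad\text{for all }l. \tag{18}
$$

We apply Lemma 1(ii) in $\mathbb R^{n+1}$ to the data

$$
v_k=(x^k,\ s_k/\sigma),\qquad h_k=M(x^k),\qquad \hat p_k=(p_k,\ -\sigma),\qquad \hat a_k=(a_k,\ 0),\qquad k\in K_t .
$$

Inequality (18) gives $Q_{kl}(\hat a_k)\ge0$. Next, $h_k+s_k=f_k-\lambda^{k_0}$. Dropping the square of the last coordinate and using (13), we obtain

$$
\begin{aligned}
Q_{kl}(\hat p_k)&\ge f_k-f_l+\langle p_k,x^l-x^k\rangle+|x^l-x^k|^2\\
&\ge(f_k-b_k)-\big(f_l-H(x^l,z^k)\big).
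\end{aligned}
$$

By the left side of (13), the last expression is always at least $\beta_k-\beta_l-\eta\ge-2\eta$. For $k<l$, inequalities (14), (16) and $\beta_k\ge0$ show that it is at least

$$
(U-\eta)-(\lambda^l+\tau)=\gamma_l>t .
$$

So the hypotheses of the lemma hold, with $2\eta$ in place of $\eta$.

The last coordinate of $v_k$ lies in $[0,\sigma]$, and $\sqrt t\le\min\{\sigma,1\}$. We may therefore take

$$
\Omega=\{x\in\mathbb R^n:|x|\le R+1\}\times[-\sigma,2\sigma],
$$

whose volume is at most $C\sigma$. It follows that

$$
|K_t|\le C\sigma\,t^{-(n+1)/2}\sqrt{1+2\eta/t}=C\,t^{-n/2}\sqrt{1+\tau/t}\,\sqrt{1+2\eta/t}.
$$

**Summation.** For $t=2^j\gamma$, the last bound is at most

$$
C\,2^{-jn/2}\,\gamma^{-n/2}\sqrt{1+\tau/\gamma}\,\sqrt{1+\eta/\gamma}.
$$

Summing over $j\ge0$ and adding the discarded iterations proves (12), and hence (b). ∎
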